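# Minimax rates for estimating heterogeneous effects of continuous treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax rate for the Conditional Average Treatment Effect (CATE) is known when the treatment is binary. Many treatments, however, are doses, and the effect is then a function of both the dose and the covariates. This paper determines the pointwise minimax rate for this function, and for its derivatives in the dose, in Hölder models of any dimension and smoothness. Our bounds match up to constants, except for a logarithmic factor at one critical value of the smoothness. Besides the oracle regime, we find three confounded regimes, separated by the smoothness of the generalized propensity score in the dose. In particular, the marginal effect of a dose can be learnable at the oracle rate when the effect itself is not. The rate is attained by a pairwise meta-learner in which units at all doses serve as controls. We show that this pooling is necessary: in the confounded regimes, an estimator that uses outcomes from a vanishing fraction of the doses is never optimal.

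## 1. Introduction

Personalizing a decision often means choosing an amount, such as the dosage of a drug, the size of a discount or the duration of a course. The relevant causal quantity is the expected gain from moving a unit with covariates $x$ from a baseline dose $t_0$ to a dose $t$. Its derivative in $t$ tells us whether the current dose should be raised or lowered.

The effect of a treatment is often much simpler than the outcome itself, and Machine Learning (ML) methods for the CATE are designed to exploit this. For binary treatments, Kennedy et al. (2024) showed how far this can go. If the propensity score and the baseline outcome are smooth enough, the CATE can be learned at the *oracle rate*, as if the baseline were known. Otherwise, confounding at fine scales forces a slower rate.

Continuous treatments raise two further difficulties. First, few units receive a dose close to $t$ or $t_0$. The other units carry information on the baseline, but it is mixed with their own unknown effects. Second, the propensity score is now also a function of the dose, so coarse and fine features of the dose response are confounded to different degrees. To the best of our knowledge, neither the minimax rate nor the exact condition for the oracle rate was known in this setting.

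**Contributions.** We give upper and lower bounds for the conditional effect and all its dose derivatives. In the simplest case, the dose has dimension $q$, the covariates have dimension $d$, and the effect, the propensity score and the baseline have smoothness $\gamma$, $\alpha$ and $\beta$. The minimax root mean squared error is then

$$
n^{-1/\left(2+\frac{d+q}{\gamma}\right)}\ \vee\ n^{-1/\left(1+\frac{d+q}{2\gamma}+\frac{d}{2(\alpha+\beta)}\right)}. \tag{1}
$$

When smoothness in the dose and in the covariates may differ, two more regimes appear, and they have no counterpart for discrete treatments. Our estimator does not need to know or estimate the covariate density. If $\alpha,\beta\le1$, this density need only be bounded above and below. Finally, we quantify the loss incurred by discarding the outcomes observed at other doses.

## 2. Related work

**Minimax rates for binary treatments.** Gao and Han (2020) obtained minimax rates without propensity smoothness by keeping only close matches. Kennedy et al. (2024) obtained the rate given by setting $q=0$ in (1), with an upper bound that requires an accurate estimate of the covariate density. They build on the second-order U-statistics and mixture lower bounds of Robins et al. (2008, 2009), as we do. Hou and Li (2026) proved the lower bound under a uniform design and showed that a rough design can slow estimation. Liu and Neykov (2026) treated global losses.

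Differencing nearby observations is a classical device (Honoré and Powell, 2005). For variance estimation, it is used by Shen et al. (2020) and Aronow and Lopatto (2026). We follow Shen et al. in analyzing a mixture through the connected components of the design.

**Multi-valued and continuous treatments.** The X-learner (Künzel et al., 2019) and the R-learner (Nie and Wager, 2021), which rests on the decomposition of Robinson (1988), have several non-binary versions. The multi-valued X-learner of Acharki et al. (2023) subtracts a fitted effect from the outcome of a unit at any level, so that this unit can act as a control. Our pseudo-outcome uses this regression adjustment. Kaddour et al. (2021) and Zhang et al. (2022) extend the R-learner to structured and continuous treatments, with guarantees that require accurate nuisance estimates. Bonvini and Kennedy (2022) study the *average* dose response, and Kramer et al. (2026) study mean outcomes under many treatments. None of these works gives the minimax rate for conditional effects with rough nuisance functions.

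Section 3 states the model and Section 4 defines the estimator. Section 5 gives the main results and discusses them, and Section 6 works through an example. Section 7 concludes. All proofs are in the Appendix.

## 3. Problem setting

We observe $n$ independent copies $O_i$ of $O=(X,T,Y)$, with covariates $X\in\mathcal D=[0,1]^d$, dose $T\in\mathcal T=[0,1]^q$ and outcome $Y=Y(T)$. Let $p$ be the density of $X$. Let $r(t,x)$ be the conditional density of $T$ given $X=x$, called the Generalized Propensity Score (GPS). For a fixed baseline dose $t_0$, define

$$
\mu_0(x)=\mathbb E[Y(t_0)\mid X=x],\qquad \tau(t,x)=\mathbb E[Y(t)-Y(t_0)\mid X=x].
$$

For $s>0$, the class $\mathcal H^s(L)$ contains the functions whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. The class $\mathcal H^0(L)$ contains the measurable functions bounded by $L$. We fix $L\ge2$ and positive numbers $\alpha,\kappa,\beta,\gamma,\zeta$.

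**Assumption 3.1 (Unconfoundedness).** Each $Y(t)$ is independent of $T$ given $X$, so that $\mathbb E[Y\mid T=t,X=x]=\mu_0(x)+\tau(t,x)$.

**Assumption 3.2 (Overlap and moments).** The functions $r$ and $p$ take values in $[1/L,L]$, and $\mathbb E[Y^2\mid T,X]\le L$.

**Assumption 3.3 (Smoothness).** For all $t$ and $x$,

$$
r(t,\cdot)\in\mathcal H^\alpha(L),\quad r(\cdot,x)\in\mathcal H^\kappa(L),\quad
\tau(t,\cdot)\in\mathcal H^\gamma(L),\quad \tau(\cdot,x)\in\mathcal H^\zeta(L).
$$

Moreover, $\mu_0\in\mathcal H^\beta(L)$ and $p\in\mathcal H^\nu(L)$, where $\nu=(\max(\alpha,\beta)-1)_+$.

We write $\mathcal P$ for this model. Let $\partial$ be a fixed partial derivative in $t$ of order $k$, with $0\le k<\zeta$. Our target is $\partial\tau(t,x)$. This is the CATE when $k=0$ and the conditional marginal effect when $k=1$.

Throughout, $n$ is large and $D=2+d/\gamma$. Constants in $\lesssim$ and $O(\cdot)$ depend only on the dimensions, the smoothness indices and $L$. In lower bounds, they may also depend on $t_0$ and the target point.

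## 4. A pairwise meta-learner for continuous treatments

The learner splits the effect into dose resolutions. It estimates each resolution from pairs of units with close covariates, using a separate matching distance, or *caliper*, for each one.

### 4.1 Splitting the effect by dose resolution

Fix an integer $m\ge3\max(\alpha,\kappa,\beta,\gamma,\zeta)$ and let $w_j=2^{-j}$. For $j\ge0$, let $P_j$ be the orthogonal projection of $L^2(\mathcal T)$ onto the functions that are polynomials of degree at most $m$ on each dyadic cube of side $w_j$ (Alpert, 1993). Let $P_{-1}$ be the projection onto constants. These operators act on the dose, and we set

$$
\tau_j=(P_j-P_{j-1})\tau .
$$

The kernel $\Psi_j$ of $P_j-P_{j-1}$ satisfies $|\Psi_j|\lesssim w_j^{-q}$ and $\int\Psi_j(t,t')\,dt'=0$. For $j\ge1$, the function $\Psi_j(t,\cdot)$ is supported on the dyadic cube of side $2w_j$ containing $t$, and it is orthogonal to polynomials of degree at most $m$.

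Similarly, let $K_\ell$ be the kernel of the projection of $L^2(\mathcal D)$ onto piecewise polynomials of degree at most $m$ on dyadic cubes of side $\ell$. It is symmetric, it satisfies $|K_\ell|\lesssim\ell^{-d}$, and it vanishes unless its two arguments lie in the same cube.

### 4.2 Bandwidths and calipers

For $0<w\le1$, define

$$
a_0(w)=(nw^q)^{-\frac1D},\qquad
a_1(w)=(n^2w^q)^{-\frac1{D+d/(\alpha+\beta)}},\qquad
a_2(w)=(n^2w^{q-d\kappa/\beta})^{-\frac1{D+d/\beta}},
$$

and

$$
\varepsilon(w)=a_0(w)\vee\big(a_1(w)\wedge a_2(w)\big). \tag{2}
$$

We aim for accuracy $\varepsilon_j=\varepsilon(w_j)$ at resolution $j$, and we stop at $J=\min\{j\ge0:w_j^\zeta\le\varepsilon_j\}$. For $j\le J$, the bandwidth $h_j$ and the caliper $\ell_j$ are the largest powers of two such that

$$
h_j\le\varepsilon_j^{1/\gamma},\qquad
\ell_j\le n^{-1/d}\wedge\Big(\varepsilon_j^{1/(\alpha+\beta)}\vee(\varepsilon_jw_j^{-\kappa})^{1/\beta}\Big).
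$$

### 4.3 Pseudo-outcome regression

Split the sample into $2S+1$ folds of equal size, where $S$ is a constant fixed in Appendix B. For a given fold, $\mathbb U$ denotes the average over its ordered pairs $(O,O')$ of distinct units.

**Pilot GPS.** On the first fold, compute a histogram estimate of $r$ with bins of side $\asymp n^{-1/(4(d+q))}$. In each covariate bin, replace this estimate by a function of $t$ that belongs to $\mathcal H^\kappa(L)$, is at least $1/L$, and minimizes the uniform distance to the histogram up to $1/n$. Call the result $\hat r$.

**Updates.** Start from $\hat\tau_0=\dots=\hat\tau_J=0$ and perform $S$ rounds, each on two fresh folds. Let $\hat f=\sum_{j\le J}\hat\tau_j$ be the fit at the start of a round.

Consider a resolution $j$ and a dyadic cube $A\subset\mathcal D$ of side $h_j$. Let $b(x)$ be the vector of monomials of degree at most $m$, in the coordinates that map $A$ to the unit cube. Let $[x]$ be the center of the dyadic cube of side $\ell_j$ containing $x$. Define the weight and the pseudo-outcome of a pair by

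$$
\omega(x,x')=h_j^{-d}\,\mathbf 1\{x\in A\}\,K_{\ell_j}(x,x'),
$$

$$
Z_t(O,O')=\frac{\Psi_j(t,T)}{\hat r(T,[X])}\Big\{\big(Y-\hat f(T,X)\big)-\big(Y'-\hat f(T',X')\big)\Big\}.
$$

The dose $T'$ of the control unit is unrestricted.

On one fold, compute $\mathbb U[\omega(X,X')\,b([X])b([X])^\top]$. Raise its eigenvalues to at least a small constant $c_0$, fixed in Appendix B, and call the result $\hat M$. On the other fold, compute

$$
U(t)=\mathbb U\big[\omega(X,X')\,b([X])\,Z_t(O,O')\big].
$$

Then update

$$
\hat\tau_j(t,x)\leftarrow\hat\tau_j(t,x)+b(x)^\top\hat M^{-1}U(t),\qquad x\in A. \tag{3}
$$

**Output.** After the last round, let $\hat\tau(t,x)=\hat f(t,x)-\hat f(t_0,x)$. We compute $\partial\hat\tau$ on the polynomial piece containing $t$ and clip it to $[-L,L]$.

## 5. Theoretical analysis of the minimax error

The rate depends on two thresholds for the dose smoothness of the GPS:

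$$
\kappa_1=\frac{\alpha\zeta}{\alpha+\beta},\qquad \kappa_2=k+\frac{\beta(q+kD)}{d}.
$$

Define

$$
\rho_k=\min(\rho_k^{\rm or},\rho_k^{\rm cf}),\qquad \rho_k^{\rm or}=\frac{1-k/\zeta}{D+q/\zeta},
$$

where $\rho^{\rm or}_k$ is the oracle exponent and the confounded exponent $\rho_k^{\rm cf}$ is given in Table 1.

*Table 1. The confounded exponent. Here $\lambda=\alpha/(\kappa(\alpha+\beta))$.*

| Regime | Condition | $\rho_k^{\rm cf}$ |
|---|---|---|
| Rough GPS | $\kappa\le\kappa_1$ | $\dfrac{2(1-k/\zeta)}{D+d/(\alpha+\beta)+q/\zeta}$ |
| Intermediate GPS | $\kappa_1<\kappa<\kappa_2$ | $\dfrac{2(1-k/\zeta)}{D+d(1-\kappa/\zeta)/\beta+q/\zeta}$ |
| Smooth GPS | $\kappa>\kappa_1$ and $\kappa\ge\kappa_2$ | $\dfrac{2(1-k\lambda)}{D+d/(\alpha+\beta)+q\lambda}$ |

**Theorem 5.1.** *If $\kappa\ne\kappa_2$, the estimator of Section 4 satisfies*

$$
\sup_{P\in\mathcal P}\ \sup_{t,x}\ \Big(\mathbb E\big[(\partial\hat\tau(t,x)-\partial\tau(t,x))^2\big]\Big)^{1/2}\lesssim n^{-\rho_k}.
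$$

*If $\kappa=\kappa_2$, the same bound holds with an additional factor $\log n$.*

**Theorem 5.2.** *Let $t_1\neq t_0$ be an interior point of $\mathcal T$ and let $x_1\in\mathcal D$. Then*

$$
\inf_{\hat g}\ \sup_{P\in\mathcal P}\ \Big(\mathbb E\big[(\hat g-\partial\tau(t_1,x_1))^2\big]\Big)^{1/2}\gtrsim n^{-\rho_k},
$$

*even if $X$ is known to be uniform and $Y\in\{-1,1\}$. If $\alpha\ge\beta$ or $\rho_k=\rho_k^{\rm or}$, the same bound holds when the squared error is integrated over $\mathcal T\times\mathcal D$.*

We now consider estimators that discard some outcomes. For $v\in[0,1]$, define $\varepsilon_v(w)$ as in (2), with $n^2$ replaced by $n^2(v\vee w^q)$ in $a_1$ and $a_2$. Let

$$
R_n(v)=\sup_{0<w\le1}w^{-k}\big(w^\zeta\wedge\varepsilon_v(w)\big).
$$

**Theorem 5.3.** *Let $W\subset\mathcal T$ be a nonrandom set of volume $v$, which may depend on $n$. Suppose that an estimator uses all pairs $(X_i,T_i)$, but uses $Y_i$ only when $T_i\in W$. Then its worst-case root mean squared error at $(t_1,x_1)$ is $\gtrsim R_n(v)$. If $\rho_k^{\rm cf}<\rho_k^{\rm or}$ and $v\to0$, then $n^{\rho_k}R_n(v)\to\infty$.*

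**Sketch of the proofs.** We first show that $R_n(1)=n^{-\rho_k}$. The upper bound then has three steps: 1) the baseline contributes a bias of order $(\ell_j^\alpha\wedge w_j^\kappa)\ell_j^\beta$; 2) the variance is the inverse of the number $n^2h_j^dw_j^q\ell_j^d$ of useful pairs; 3) each round shrinks the error of the previous fit by a power of $n$. For the lower bounds, one random field perturbs both the GPS and the baseline. We choose the effect so that a single unit carries no information, which leaves only clusters of nearby units. Appendices A to C contain the full proofs.

**Remark 5.4.** Take $k=0$, $\zeta=\gamma$ and $\kappa=\alpha$. If $\alpha+\beta\le\gamma$, the first row of Table 1 applies and gives (1). If $\alpha+\beta>\gamma$, the exponent in that row exceeds $\rho_0^{\rm or}$. Since $a_1\wedge a_2\le a_1$, that row always bounds $\rho_0^{\rm cf}$ from below, and we obtain (1) again.

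### 5.1 General comments and insights

**About Theorems 5.1 and 5.2.** For $\kappa\ne\kappa_2$, the oracle rate is attainable if and only if $\rho_k^{\rm cf}\ge\rho_k^{\rm or}$. In the case of (1), this reads

$$
\alpha+\beta\ge \frac{d\gamma}{2\gamma+d+q}.
$$

No condition on a product of nuisance errors is needed. The pilot GPS may converge at any polynomial rate, because its error only determines the number of rounds.

**About Theorem 5.3.** A natural approach is to keep the units near $t$ and $t_0$ and to apply an optimal binary method to them. The theorem shows that this is suboptimal in every confounded regime. For example, let $k=0$ and $\kappa\le\kappa_1$, and set

$$
\Delta=n^{-2/(D+d/(\alpha+\beta)+2q/\zeta)}.
$$

Taking $w=\Delta^{1/\zeta}$ shows that windows of total volume at most $\Delta^{q/\zeta}$ incur an error of order at least $\Delta$. Pooling replaces $2q/\zeta$ by $q/\zeta$, because only one member of each pair needs a dose in the window.

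### 5.2 Specific comments for each regime

**Rough GPS.** Confounding can imitate the finest detectable features of the dose response. The rate does not depend on $\kappa$.

**Intermediate GPS.** The finest resolution is still the hardest one, but the GPS has little variation at that resolution. A wider caliper can be used there, which yields more pairs.

**Smooth GPS.** The most damaging confounding occurs at a coarser resolution. As $\kappa\to\infty$, the exponent $\rho_k^{\rm cf}$ tends to the binary exponent $2/(D+d/(\alpha+\beta))$ for every $q$ and $k$. In this limit, the dose dimension and the order of the derivative affect only the oracle term.

## 6. A worked example

Let $d=8$, $q=1$, $\gamma=4$, $\zeta=2$ and $\alpha=\beta=1/2$. Table 2 evaluates the exponents of Section 5.

*Table 2. Minimax exponents. Bold entries equal the oracle exponent.*

| Target | $\kappa\le1$ | $\kappa=5/4$ | $\kappa=2$ | $\kappa\to\infty$ | Oracle |
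|---|---|---|---|---|---|
| CATE ($k=0$) | 4/25 | 5/31 | 8/49 | 1/6 | 2/9 |
| Marginal effect ($k=1$) | 2/25 | 2/21 | **1/9** | **1/9** | 1/9 |

No amount of dose smoothness in the GPS gives the oracle rate for the CATE. For the marginal effect, $\kappa=2$ is enough.

## 7. Conclusion

We have determined the pointwise minimax rates for heterogeneous effects of continuous treatments and for their dose derivatives. The rates depend on the smoothness of the GPS in the dose. In the confounded regimes, attaining them requires outcomes from doses far from those being compared.

Some questions remain open. Our bounds differ by a factor $\log n$ when $\kappa=\kappa_2$. For the integrated error, we have not matched the upper bound in the confounded regimes with $\alpha<\beta$. The estimator uses the smoothness indices, and it requires some smoothness of the covariate density when $\max(\alpha,\beta)>1$.

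---

# Appendix

The proofs are organized in three parts:

- Appendix A computes the exponents and proves three lemmas on tuning, bias and variance.
- Appendix B proves Theorem 5.1.
- Appendix C proves Theorems 5.2 and 5.3.

The letter $c$ denotes a positive exponent that depends only on the dimensions and the smoothness indices. It may decrease from line to line.

## A. Preliminary lemmas

As a function of $w$, $a_2(w)$ is proportional to $w^\theta$, where

$$
\theta=\frac{d\kappa-q\beta}{\beta D+d}.
$$

We have $\theta_+<\kappa$, and $\theta-k$ has the sign of $\kappa-\kappa_2$.

**Lemma A.1.** *We have $R_n(1)=n^{-\rho_k}$.*

*Proof.* The quantity $R_n(1)$ is the larger of

$$
\sup_w w^{-k}(w^\zeta\wedge a_0)\qquad\text{and}\qquad\sup_w w^{-k}(w^\zeta\wedge a_1\wedge a_2).
$$

The function $w^{\zeta-k}$ increases, while $w^{-k}a_0$ and $w^{-k}a_1$ decrease. The function $w^{-k}a_2$ decreases if $\kappa<\kappa_2$ and is nondecreasing otherwise. The first supremum is therefore attained where $w^\zeta=a_0(w)$, and it equals $n^{-\rho^{\rm or}_k}$.

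For the second supremum, let $\Delta\in(0,1]$. The inequalities $\Delta\le a_1(w)$ and $\Delta\le a_2(w)$ both take the form

$$
n^2w^q\Delta^D\ell^d\le1, \tag{4}
$$

with $\ell=\Delta^{1/(\alpha+\beta)}$ and $\ell=(\Delta w^{-\kappa})^{1/\beta}$ respectively. The first implies the second when $w^\kappa\ge\Delta^{\alpha/(\alpha+\beta)}$. The second implies the first when $w^\kappa\le\Delta^{\alpha/(\alpha+\beta)}$. We choose $(w,\Delta)$ according to the regime.

- *Rough GPS.* Solve $\Delta=w^\zeta=a_1(w)$. Since $\kappa\le\kappa_1$, we have $\Delta\le a_2(w)$.
- *Intermediate GPS.* Solve $\Delta=w^\zeta=a_2(w)$. Since $\kappa>\kappa_1$, we have $\Delta\le a_1(w)$.
- *Smooth GPS.* Solve $w=\Delta^\lambda$ and $\Delta=a_1(w)$. Then $\Delta=a_2(w)$ and $w^\zeta=\Delta^{\kappa_1/\kappa}\ge\Delta$.

In each case, a nondecreasing and a decreasing upper bound on the objective are both attained at $w$. Hence $w$ is a maximizer. Solving the equations gives $w^{-k}\Delta=n^{-\rho_k^{\rm cf}}$, and shows that $w$ is a negative power of $n$. ∎

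**Lemma A.2.** *Let $\bar\varepsilon_j=\max_{j\le i\le J}\varepsilon_i$. For $0\le j\le J$:*

1. *$J\lesssim\log n$ and $n^{-1/2}\le\varepsilon_j\lesssim n^{-c}$.*
2. *$n^2h_j^dw_j^q\ell_j^d\gtrsim\varepsilon_j^{-2}$ and $\ell_j/h_j\lesssim n^{-c}$.*
3. *$h_j^\gamma+(\ell_j^\alpha\wedge w_j^\kappa)\,\ell_j^{\beta\wedge\gamma}\lesssim\varepsilon_j$.*
4. *$(w_j/w_i)^{\theta_+}\,\bar\varepsilon_i\le\bar\varepsilon_j$ for $i\le j$.*
5. *$\sum_{j\le J}w_j^{-k}\varepsilon_j\lesssim n^{-\rho_k}$, with an additional factor $\log n$ if $\kappa=\kappa_2$.*

*Proof.* We have $J\ge1$ because $\varepsilon(1)<1$. We have $J\lesssim\log n$ because $a_0(w)\ge1$ when $w^q\le1/n$. For $j<J$, $\varepsilon_j<w_j^\zeta$. Moreover $\varepsilon_J\le2^q\varepsilon_{J-1}$. Hence, for all $j\le J$,

$$
\varepsilon_j\lesssim w_j^\zeta\wedge\varepsilon(w_j). \tag{5}
$$

Lemma A.1 with $k=0$ gives $\varepsilon_j\lesssim n^{-\rho_0}$. Also $\varepsilon_j\ge a_0(1)\ge n^{-1/2}$. This proves item 1.

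Since $\varepsilon_j\ge a_0(w_j)$, we have $nh_j^dw_j^q\gtrsim\varepsilon_j^{-2}$. This gives $(\ell_j/h_j)^d\lesssim\varepsilon_j^2$. It also gives the first claim of item 2 when $n^{-1/d}$ attains the minimum that defines $\ell_j$. Otherwise, that claim follows from $\varepsilon_j\ge a_1(w_j)\wedge a_2(w_j)$ and (4).

Item 3 follows from the definitions when $\beta\le\gamma$, and from $\ell_j\le h_j$ when $\beta>\gamma$.

Each of $a_0,a_1,a_2$ is proportional to a power of $w$ with exponent at most $\theta_+$. Thus $(w_j/w_i)^{\theta_+}\varepsilon_i\le\varepsilon_j$ for $i\le j$. Taking maxima gives item 4.

By (5) and Lemma A.1, each term in item 5 is $O(n^{-\rho_k})$, which gives the bound with the logarithm. Now let $\kappa\ne\kappa_2$, and group the indices according to which of $a_0,a_1,a_2$ equals $\varepsilon_j$. Within a group, the terms are distinct members of a geometric sequence whose ratio is a constant different from one. Their sum is at most a constant times their maximum. ∎

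**Lemma A.3.** *Let $Q$ be a dyadic cube of side $\ell$ and let $0<\beta'\le\beta$. Suppose that, on $Q$, the functions $G$, $\mu$ and $p$ belong to $\mathcal H^\alpha$, $\mathcal H^{\beta'}$ and $\mathcal H^\nu$ with constants $O(1)$. Then*

$$
\Big|\iint_{Q^2}K_\ell(x,x')\,G(x)\{\mu(x)-\mu(x')\}\,p(x)p(x')\,dx\,dx'\Big|
\lesssim\ell^{d+\beta'}\big(\ell^\alpha\wedge\sup_Q|G|\big).
$$

*Proof.* By symmetry, the integral equals $\frac12\Lambda(G,\mu,p,p)$, where

$$
\Lambda(f,g,u,u')=\iint_{Q^2}K_\ell(x,x')\{f(x)-f(x')\}\{g(x)-g(x')\}\,u(x)u'(x')\,dx\,dx'.
$$

This form is multilinear, and

$$
|\Lambda(f,g,u,u')|\lesssim\ell^d\operatorname{osc}_Q(f)\operatorname{osc}_Q(g)\,\|u\|_\infty\|u'\|_\infty .
$$

We claim that $\Lambda$ vanishes when three of its arguments are polynomials of degree at most $m/3$. Suppose that the remaining argument is $u$. For fixed $x$, the factor multiplying $K_\ell$ is a polynomial in $x'$ of degree at most $m$ that vanishes at $x'=x$. Its integral against $K_\ell(x,\cdot)$ is therefore zero. If the remaining argument is $f$, we apply this reasoning in $x'$ to the term containing $f(x)$, and in $x$ to the term containing $f(x')$. The other two cases are symmetric.

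Write each of $G,\mu,p$ as its Taylor polynomial at the center of $Q$ plus a remainder. If $\nu=0$, the polynomial part of $p$ is taken to be zero. The remainders are $O(\ell^\alpha)$, $O(\ell^{\beta'})$ and $O(\ell^\nu)$. The polynomial parts of $G$ and $\mu$ have oscillations $O(\ell^{\alpha\wedge1})$ and $O(\ell^{\beta'\wedge1})$.

By the claim, only terms with at least two remainders survive in the expansion of $\Lambda(G,\mu,p,p)$. Each of them is $O(\ell^{\,d+(\alpha\wedge1)+(\beta'\wedge1)+z})$, where $z$ is a sum of two entries of the list

$$
(\alpha-1)_+,\quad(\beta'-1)_+,\quad\nu,\quad\nu .
$$

The first two entries are the smallest, so each term is $O(\ell^{d+\alpha+\beta'})$.

For the other bound, leave $G$ unexpanded. A surviving term contains a remainder of $\mu$ or of $p$. It is therefore $O(\ell^{\,d+(\beta'\wedge1)+(\beta'-1)_+}\sup_Q|G|)=O(\ell^{d+\beta'}\sup_Q|G|)$. ∎

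**Lemma A.4.** *Suppose that $F(O,O')$ vanishes unless $X$ and $X'$ lie in the same dyadic cube of side $\ell\le n^{-1/d}$. On a fold of size $\asymp n$, we have $\operatorname{Var}(\mathbb UF)\lesssim n^{-2}\,\mathbb EF^2$.*

*Proof.* The variance formula for U-statistics gives

$$
\operatorname{Var}(\mathbb UF)\lesssim n^{-1}\,\mathbb E\big[\mathbb E(F\mid O)^2+\mathbb E(F\mid O')^2\big]+n^{-2}\,\mathbb EF^2 .
$$

By Cauchy–Schwarz, $\mathbb E(F\mid O)^2\le L\ell^d\,\mathbb E(F^2\mid O)$, and likewise for $O'$. We conclude with $\ell^d\le1/n$. ∎

## B. Error estimation of the pairwise meta-learner

### Step 0. Set-up

Each bin of the pilot histogram has probability $\gtrsim n^{-1/4}$. By Hoeffding's inequality and a union bound, with probability $1-O(n^{-2})$ all bin frequencies have relative error $O(n^{-1/4}\sqrt{\log n})$. The GPS varies by $O(n^{-c})$ on a bin, so the histogram is then uniformly within $O(n^{-c})$ of $r$. Since $r(\cdot,x)$ is a candidate in the definition of $\hat r$, we get $\|\hat r-r\|_\infty\lesssim n^{-c}$.

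Because of clipping, the complementary event adds $O(1/n)$ to the root mean squared error, which is negligible. From now on, we condition on a pilot for which this bound holds.

For a random variable $V$, write $\|V\|_2=(\mathbb E|V|^2)^{1/2}$. For a random function $g$, write $\|g\|_*=\sup_{t,x}\|g(t,x)\|_2$. If $g$ is a random polynomial of degree at most $m$ on a cube $C$, equivalence of norms gives

$$
\big\|\sup_C|g|\big\|_2\lesssim\sup_{z\in C}\|g(z)\|_2. \tag{6}
$$

At the start of a round, define

$$
e_j=\tau_j-\hat\tau_j,\qquad e_\infty=\tau-P_J\tau,\qquad e=\sum_{j\le J}e_j+e_\infty,\qquad \mu=\mu_0+P_{-1}\tau .
$$

The function $\mu$ belongs to $\mathcal H^{\beta\wedge\gamma}$ with constant $O(1)$, and $|e_\infty|\lesssim w_J^\zeta\le\varepsilon_J$. Given the earlier folds,

$$
\mathbb E[Y-\hat f(T,X)\mid T=t,X=x]=\mu(x)+e(t,x).
$$

The update (3) keeps $\hat\tau_j(\cdot,x)$ in the range of $P_j-P_{j-1}$. Hence $(P_j-P_{j-1})e=e_j$.

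Let $\mathcal E=1+\max_{j\le J}\|e_j\|_*/\bar\varepsilon_j$. We will show that the errors after the round satisfy

$$
\|e_j^{\rm new}\|_*\lesssim\varepsilon_j+n^{-c}\,\mathcal E\,\bar\varepsilon_j. \tag{7}
$$

Fix $j$, $A$ and $t$, and write $h=h_j$ and $\ell=\ell_j$. We will often use $\iint|\omega(x,x')|\,p(x)p(x')\,dx\,dx'\lesssim1$.

### Step 1. The Gram matrix and the noise

Let $M=\mathbb E[\omega(X,X')\,b([X])b([X])^\top]$. Summing over the cubes $Q\subset A$ of side $\ell$, with centers $x_Q$, gives

$$
M=h^{-d}\sum_Q\|K_\ell p\|^2_{L^2(Q)}\,b(x_Q)b(x_Q)^\top .
$$

The range of the projection contains the constants, so $\|K_\ell p\|^2_{L^2(Q)}\ge\ell^d/L^2$. Since $\ell/h\to0$, the Riemann sum $(\ell/h)^d\sum_Qb(x_Q)b(x_Q)^\top$ tends to a fixed positive definite matrix. Thus $M\succeq c_0I$ for a constant $c_0>0$, and we use this constant in the definition of $\hat M$.

Raising eigenvalues to $c_0$ is the Frobenius projection onto a convex set that contains $M$. It cannot increase the distance to $M$. Lemmas A.4 and A.2 give

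$$
\|\hat M-M\|_2^2\lesssim(n^2h^d\ell^d)^{-1}\lesssim\varepsilon_j^2,
\qquad\text{hence}\qquad
\|I-\hat M^{-1}M\|_2\lesssim n^{-c}. \tag{8}
$$

Let $\bar U(t)$ be the mean of $U(t)$ given the earlier folds. The kernel of $U(t)$ is $O((h^d\ell^dw_j^q)^{-1})$ times a difference of residuals. It vanishes outside an event of probability $O(h^d\ell^dw_j^q)$ that depends only on $(X,T,X')$.

By Fubini's theorem, the second moment of this kernel is $O\big((1+\|\hat f\|_*^2)/(h^d\ell^dw_j^q)\big)$. Moreover,

$$
\|\hat f\|_*\lesssim1+(J+1)\mathcal E\bar\varepsilon_0\lesssim1+n^{-c}\mathcal E .
$$

Applying Lemma A.4 conditionally on the earlier folds, and then Lemma A.2, we obtain

$$
\|U(t)-\bar U(t)\|_2\lesssim\varepsilon_j(1+n^{-c}\mathcal E). \tag{9}
$$

### Step 2. The mean of the pseudo-outcome

Define

$$
\eta(t',x)=\frac{r(t',x)}{\hat r(t',[x])}-1,\qquad G(x)=\int\Psi_j(t,t')\,\eta(t',x)\,dt' .
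$$

We have $|\eta|\lesssim n^{-c}$, and $\eta(\cdot,x)$ belongs to $\mathcal H^\kappa$ with constant $O(1)$. On a cube of side $\ell$, the denominator $\hat r(t',[x])$ does not depend on $x$. Hence $G$ belongs to $\mathcal H^\alpha$ on each such cube, with constant $O(1)$.

Using $\int\Psi_j(t,t')\,dt'=0$ and $(P_j-P_{j-1})e=e_j$, we find

$$
\bar U(t)=\iint\omega(x,x')\,b([x])\,p(x)p(x')\,\{e_j(t,x)+I_1+I_2-I_3\}\,dx\,dx',
$$

where

$$
\begin{aligned}
I_1&=G(x)\{\mu(x)-\mu(x')\},\\
I_2&=\int\Psi_j(t,t')\,\eta(t',x)\,e(t',x)\,dt',\\
I_3&=G(x)\int e(t',x')\,r(t',x')\,dt' .
\end{aligned}
$$

We need one estimate to control these terms. Let $0\le i<j$, let $C$ be the dyadic cube of side $w_i$ containing $t$, and let $g$ be a polynomial of degree at most $m$. After $C$ is rescaled to the unit cube, the product $\eta(\cdot,x)g$ belongs to $\mathcal H^\kappa$ with constant $O(\sup_C|g|)$. On the support of $\Psi_j(t,\cdot)$, it is therefore within $O((w_j/w_i)^\kappa\sup_C|g|)$ of a polynomial to which $\Psi_j(t,\cdot)$ is orthogonal. Combining this with $|\eta|\lesssim n^{-c}$ gives

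$$
\Big|\int\Psi_j(t,t')\,\eta(t',x)\,g(t')\,dt'\Big|\lesssim\big(n^{-c}\wedge(w_j/w_i)^\kappa\big)\sup_C|g| .
$$

A minimum is at most any weighted geometric mean, and $\theta_+<\kappa$. With a smaller $c$, we deduce

$$
\Big|\int\Psi_j(t,t')\,\eta(t',x)\,g(t')\,dt'\Big|\lesssim n^{-c}(w_j/w_i)^{\theta_+}\sup_C|g|. \tag{10}
$$

Taking $g=1$ and $i=0$ gives both $|G|\lesssim w_j^\kappa$ and $|G|\lesssim n^{-c}w_j^{\theta_+}$. These two bounds also hold for $j=0$, directly from $|\eta|\lesssim n^{-c}$.

**The term $I_1$.** Apply Lemma A.3 with $\beta'=\beta\wedge\gamma$ on each of the $(h/\ell)^d$ cubes in $A$. The vector $b([x])$ is constant on each of them. The contribution of $I_1$ is thus $O((\ell^\alpha\wedge w_j^\kappa)\ell^{\beta\wedge\gamma})$, which is $O(\varepsilon_j)$ by Lemma A.2.

**The term $I_2$.** Split $e$ into its components. For $i<j$, the function $e_i(\cdot,x)$ is a polynomial on $C$. By (10), (6) and item 4 of Lemma A.2, its contribution has norm $O(n^{-c}\mathcal E\bar\varepsilon_j)$.

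For $i\ge j$, including $i=\infty$, we have $\|e_i\|_*\lesssim\mathcal E\bar\varepsilon_j$. The bound $|\eta|\lesssim n^{-c}$ and Minkowski's inequality give the same estimate. There are $O(\log n)$ components, so $\|I_2\|_2\lesssim n^{-c}\mathcal E\bar\varepsilon_j$.

**The term $I_3$.** By item 4 of Lemma A.2 with $i=0$,

$$
\|I_3\|_2\lesssim n^{-c}w_j^{\theta_+}(J+2)\,\mathcal E\bar\varepsilon_0\lesssim n^{-c}\mathcal E\bar\varepsilon_j .
$$

**The main term.** The function $\tau_j(t,\cdot)$ belongs to $\mathcal H^\gamma$ with constant $O(1)$, and $\hat\tau_j(t,\cdot)$ is a polynomial on $A$. Hence

$$
e_j(t,x)=b(x)^\top\vartheta+O(h^\gamma),\qquad x\in A,
$$

for a vector $\vartheta$ that depends only on the earlier folds. By (6), $\|\vartheta\|_2\lesssim\mathcal E\bar\varepsilon_j$. Since $|b(x)-b([x])|\lesssim\ell/h$, the contribution of $e_j$ to $\bar U(t)$ is $M\vartheta+O(h^\gamma+|\vartheta|\ell/h)$.

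Collecting the four terms and adding (9), we get

$$
\|U(t)-M\vartheta\|_2\lesssim\varepsilon_j+n^{-c}\mathcal E\bar\varepsilon_j. \tag{11}
$$

### Step 3. Obtaining the error upper bound

By (3), for $x\in A$,

$$
e_j^{\rm new}(t,x)=b(x)^\top(I-\hat M^{-1}M)\vartheta-b(x)^\top\hat M^{-1}\big(U(t)-M\vartheta\big)+O(h^\gamma).
$$

The matrix $\hat M$ is independent of $\vartheta$, and its inverse is bounded. Thus (8) and (11) prove (7).

It follows that $\mathcal E^{\rm new}\lesssim1+n^{-c}\mathcal E$, with an exponent $c$ that does not depend on $S$. Initially $\mathcal E\lesssim n^{1/2}$, by item 1 of Lemma A.2. Take $S=\lceil1/c\rceil+1$. After $S-1$ rounds we have $\mathcal E\lesssim1$. After the last round,

$$
\|e_j\|_*\lesssim\varepsilon_j+n^{-c}\bar\varepsilon_j .
$$

The function $e_j(\cdot,x)$ is a polynomial on cubes of side $w_j$. Markov's inequality for polynomials and (6) give $\|\partial e_j\|_*\lesssim w_j^{-k}\|e_j\|_*$. Comparing $\tau$ and $P_J\tau$ with a Taylor polynomial gives $|\partial e_\infty|\lesssim w_J^{\zeta-k}\le w_J^{-k}\varepsilon_J$. Finally, $w_j^{-k}\bar\varepsilon_j\le\max_{i\le J}w_i^{-k}\varepsilon_i$. Therefore

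$$
\|\partial e\|_*\lesssim\big(1+(J+1)n^{-c}\big)\sum_{j\le J}w_j^{-k}\varepsilon_j .
$$

Since $\tau(t_0,x)=0$, we have $\tau(t,x)-\hat\tau(t,x)=e(t,x)-e(t_0,x)$. Clipping cannot increase the error. Item 5 of Lemma A.2 completes the proof of Theorem 5.1. ∎

## C. Lower bounds on the error

### Step 0. Set-up

Choose a cube $B$ centered at the origin such that $t_1+B\subset\mathcal T\setminus\{t_0\}$. Choose a smooth function $\Phi$ supported in $B$, with $|\Phi|\le1$, $\int\Phi=0$ and $\partial\Phi(0)\ne0$. Choose a smooth function $\chi\ge0$ supported in $(-1,1)^d$ such that $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)^2=1$. In particular, $\chi(0)=1$.

Fix $w\in(0,1]$ and set

$$
\Delta=w^\zeta\wedge\varepsilon_v(w),\qquad h=\Delta^{1/\gamma}.
$$

We will prove a lower bound of order $w^{-k}\Delta$, with a constant that does not depend on $w$, $v$ or $n$.

A *cell* $\iota$ with center $(t_\iota,x_\iota)$ is the support of the bump

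$$
g_\iota(t,x)=\Phi\Big(\frac{t-t_\iota}w\Big)\,\chi\Big(\frac{x-x_\iota}h\Big).
$$

For the pointwise error, we use one cell, centered at $(t_1,x_1)$. For the integrated error, we take $W=\mathcal T$ and use $\asymp w^{-q}h^{-d}$ disjoint cells with $x_\iota\in\mathcal D$ and $t_\iota+wB\subset t_1+B$.

For a vector of signs $\sigma$, let $g_\sigma=\sum_\iota\sigma_\iota g_\iota$. In all the models below, $X$ is uniform, $Y\in\{-1,1\}$, and

$$
\tau_\sigma=-\delta^2\Delta\,g_\sigma,
$$

where $\delta>0$ is a small constant. Note that $\tau_\sigma(t_0,\cdot)=0$.

We use the following scaling fact. If $u\le1$ and the derivatives of order $i$ of a function are $O(au^{-i})$ for all $i\le\lceil s\rceil$, then the function belongs to $\mathcal H^s$ with constant $O(au^{-s})$. Since $\Delta=h^\gamma\le w^\zeta$, the effect $\tau_\sigma$ satisfies Assumption 3.3 when $\delta$ is small.

### Step 1. Reduction to testing

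For each $\sigma$, we construct a law $\mathbb Q_\sigma$ of the available data. It is a mixture over members of $\mathcal P$ that all have effect $\tau_\sigma$. Let $d_H^2(\mathbb Q,\mathbb Q')=\int(\sqrt{d\mathbb Q}-\sqrt{d\mathbb Q'})^2$. It suffices to show that

$$
d_H^2(\mathbb Q_\sigma,\mathbb Q_{\sigma'})\le1/4\quad\text{whenever $\sigma$ and $\sigma'$ differ in one sign.} \tag{12}
$$

Indeed, the total variation distance is then at most $1/2$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), for any estimator of $\sigma$ there is a $\sigma$ under which the expected fraction of wrong signs is at least $1/4$.

Given an estimator of $\partial\tau$, choose in each cell the sign that brings $\partial\tau_\sigma$ closest to it. A wrong sign costs $\gtrsim(w^{-k}\Delta)^2$ in pointwise squared error, or $\gtrsim(w^{-k}\Delta)^2w^qh^d$ in integrated squared error. This gives the bound $w^{-k}\Delta$ in both cases.

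We prove (12) in two cases, separated by a large constant $C_1\ge1$ that is chosen in Step 4.

### Step 2. The case $\Delta\le C_1a_0(w)$

Take $r=1$ and $\mu_0=0$, with no mixing. The conditional means under $\sigma$ and $\sigma'$ differ by $O(\delta^2\Delta)$ on a set of probability $O(w^qh^d)$. Therefore

$$
d_H^2(\mathbb Q_\sigma,\mathbb Q_{\sigma'})\lesssim n\delta^4\Delta^2w^qh^d=\delta^4\,nw^q\Delta^D\le\delta^4C_1^D .
$$

This gives (12) for small $\delta$.

### Step 3. The confounded models when $\Delta>C_1a_0(w)$

Enlarge $W$ to a set $\bar W$ that contains the dose supports of all cells and has volume $\bar v\in[v\vee w^q,\,2(v\vee w^q)]$. Call a unit *active* if $T_i\in\bar W$. We reveal the outcomes of all active units, which can only help the estimator. Set

$$
\ell=\Delta^{1/(\alpha+\beta)}\vee(\Delta w^{-\kappa})^{1/\beta}.
$$

Since $a_0(w)<\Delta\le\varepsilon_v(w)$, the number $\Delta$ is at most both of the modified quantities $a_1$ and $a_2$. As in (4), and using the hypothesis of this step, we have

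$$
n^2\bar v\,w^qh^d\ell^d\Delta^2\le2,\qquad nw^qh^d\Delta^2\ge C_1^D. \tag{13}
$$

Hence $n\bar v\ell^d\le2C_1^{-D}$. For large $C_1$, this gives $nw^q\ell^d\le1\le nw^qh^d$, so $\ell\le h\le1$.

Let $(\xi_z)_{z\in\mathbb Z^d}$ be independent uniform signs, and define

$$
V(x)=\sum_z\xi_z\,\chi(x/\ell-z).
$$

This field has a symmetric law, and it satisfies $|V|\le2^{d/2}$ and $\mathbb EV(x)^2=1$. Its derivatives of order $i$ are $O(\ell^{-i})$. Put

$$
\delta_\mu=\delta\ell^\beta,\qquad\delta_r=\delta\Delta\ell^{-\beta},\qquad s_\sigma=\delta_rg_\sigma .
$$

By the definition of $\ell$, we have $\delta_r\le\delta(\ell^\alpha\wedge w^\kappa)$. Consider the model

$$
r=1+s_\sigma V,\qquad\mu_0=\delta_\mu V,\qquad\tau=-\delta_\mu s_\sigma=\tau_\sigma .
$$

The GPS integrates to one because $\int\Phi=0$. By the scaling fact and $\ell\le h$, this model belongs to $\mathcal P$ for every $\xi$ when $\delta$ is small. Let $\mathbb Q_\sigma$ be the law of the revealed data, averaged over $\xi$.

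### Step 4. Bounding the Hellinger distance

Given $X_i$ and $\xi$, a unit is active with probability exactly $\bar v$. The covariates and the activity indicators are therefore independent of $\xi$, and their law does not depend on $\sigma$. We condition on them. The dose of an inactive unit is uniform outside $\bar W$ and carries no information.

Link two active units when their covariates are at sup-norm distance less than $2\ell$, and call the connected components *clusters*. Distinct clusters involve disjoint sets of signs $\xi_z$, so their data are conditionally independent.

Consider a cluster of $N$ units, and write $s_i=s_\sigma(T_i,X_i)$ and $V_i=V(X_i)$. With respect to the uniform law on $(\bar W\times\{-1,1\})^N$, its doses and outcomes have density

$$
F_\sigma=\mathbb E_\xi\prod_{i=1}^N(1+s_iV_i)\big(1+\delta_\mu Y_i(V_i-s_i)\big).
$$

For small $\delta$, we have $F_\sigma\ge2^{-N}$. If $N=1$, then $F_\sigma=1$, because $\mathbb EV_1=0$ and $\mathbb E[(1+s_1V_1)(V_1-s_1)]=0$.

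Let $\sigma$ and $\sigma'$ differ at the cell $\iota$. Then $F_\sigma=F_{\sigma'}$ unless some unit of the cluster lies in this cell. Expand $F_\sigma$ as a polynomial in $s_1,\dots,s_N$ and $\delta_\mu$. The absolute values of its coefficients sum to at most $C^N$, where $C$ denotes a constant that depends only on $d$. There are four kinds of monomials.

- Those that contain no $s_i$ are the same under $\sigma$ and $\sigma'$.
- Those that contain some $s_i$ and also $\delta_\mu$ have size at most $\delta_r\delta_\mu$.
- Those of odd degree in the $s_i$ alone have coefficient zero, by the symmetry of $V$.
- Those of positive even degree in the $s_i$ alone are unchanged when there is only one cell. With several cells and $\alpha\ge\beta$, they have size at most $\delta_r^2\le\delta_r\delta_\mu$.

Thus $|F_\sigma-F_{\sigma'}|\le2C^N\delta^2\Delta$. Under the uniform law, some dose of the cluster falls in the dose support of the cell with probability at most $Nw^q/\bar v$. After enlarging $C$, the squared Hellinger distance for the cluster is at most

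$$
\int\frac{(F_\sigma-F_{\sigma'})^2}{F_\sigma}\le C^N\delta^4\Delta^2\,\frac{w^q}{\bar v}.
$$

It is zero unless $N\ge2$ and some unit of the cluster has covariates within distance $h$ of $x_\iota$.

Such a cluster has a spanning tree rooted at that unit. By Cayley's formula, there are $\binom nNN^{N-1}\le(en)^N$ rooted trees on $N$ of the units. For a given tree, consider the event that all its units are active, all its links are present, and its root is within distance $h$ of $x_\iota$. This event has probability at most $\bar v^N(2h)^d(4\ell)^{d(N-1)}$.

Squared Hellinger distance is subadditive over independent components. Averaging over the covariates and the activity indicators, and enlarging $C$ again, we obtain

$$
d_H^2(\mathbb Q_\sigma,\mathbb Q_{\sigma'})\le\delta^4\Delta^2\,nw^qh^d\sum_{N\ge2}C^N(n\bar v\ell^d)^{N-1}.
$$

Choose $C_1$ so large that $Cn\bar v\ell^d\le1/2$. By (13), the right side is then at most $4C^2\delta^4$. This proves (12) for small $\delta$.

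### Step 5. Obtaining the lower bounds

Taking the supremum over $w$ gives the pointwise bound $R_n(v)$ of Theorem 5.3. With $v=1$, Lemma A.1 gives the pointwise bound of Theorem 5.2, and also the integrated bound when $\alpha\ge\beta$.

If $\rho_k=\rho_k^{\rm or}$, take $w$ such that $w^\zeta=a_0(w)$. Then $\Delta=a_0(w)$, and Step 2 gives the integrated bound with no condition on $\alpha$ and $\beta$.

It remains to prove the last claim of Theorem 5.3. Suppose that $\rho_k^{\rm cf}<\rho_k^{\rm or}$ and $v\to0$. Let $(w_*,\Delta_*)$ be the pair chosen for the second supremum in Lemma A.1. Then $w_*\to0$ and $w_*^{-k}\Delta_*=n^{-\rho_k}$.

Fix $u>1$ and take $w=uw_*$. We have $w^\zeta\ge u^\zeta\Delta_*$ and

$$
\varepsilon_v(w)\ge(v\vee w^q)^{-1/(D+d/\beta)}\,u^{-q}\Delta_* .
$$

The first factor on the right tends to infinity. Hence $\liminf_n n^{\rho_k}R_n(v)\ge u^{\zeta-k}$. Since $k<\zeta$ and $u$ is arbitrary, the claim follows. ∎
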